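\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\intercal}}
\newcommand{\bX}{\mathbf X}
\newcommand{\Zn}{Z^{(n)}}

\begin{document}
\title{Doubly Robust Posterior Corrections for High-Dimensional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Fang and Liu prove Bernstein--von Mises theorems for a debiased posterior in high-dimensional regression. They need fast $\ell_1$ convergence of both the initial posterior and the precision matrix estimator. We add cross-fitting and a one-pass calibration step, and show that fast convergence of either one suffices. The other need only be consistent, at no particular rate. For exact and variational spike-and-slab posteriors, the smaller of the two sparsity levels must be $o(\sqrt n/\log p)$, which is the optimal order, while the larger may be $o(n/\log p)$. This range was known for the debiased LASSO in Gaussian linear models. We obtain it for arbitrary sub-Gaussian designs, with heteroskedastic errors and a possibly misspecified regression function. Root-$n$ intervals remain available when one of the two vectors is dense. The joint theorem covers up to order $n/\log n$ coefficients in place of $n^{1/3}$, and simultaneous bands can cover all $p$.
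\end{abstract}

\section{Introduction}
A regression with many controls is usually run to learn about particular coefficients. Sparsity-inducing priors estimate the whole coefficient vector well, but their shrinkage can bias a single coordinate by more than its standard error. Credible intervals then fail as confidence intervals.

Chen, Fang and Liu (2025), henceforth CFL, address this by post-processing. They replace each draw $\beta$ from an exact or approximate posterior by
\begin{equation}\label{cfl}
\beta+\hat\Theta_n\sum_{i=1}^nW_{ni}X_i(Y_i-X_i\T\beta),
\end{equation}
where $\hat\Theta_n$ estimates the precision matrix $\Theta_0$ and the $W_{ni}$ are Bayesian bootstrap weights. Let $\epsilon_n$ be the $\ell_1$ contraction rate of the posterior and $\delta_n$ the $\ell_1$ rate of the rows of $\hat\Theta_n$. Their Bernstein--von Mises (BvM) results, Theorems 4.1 and 4.2, require among other conditions that
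\begin{equation}\label{old}
(\epsilon_n\|\Theta_0\|_\infty+\delta_n)\sqrt{\log p}\to0 .
\end{equation}
Thus the sparsity $s_\beta$ of the coefficient vector and the row sparsity $s_\Theta$ of $\Theta_0$ must both be $o(\sqrt n/\log p)$. For $J$ coefficients jointly they also require $J^3=o(n)$, up to logarithms.

In this paper we construct a posterior correction for which \eqref{old} becomes
\begin{equation}\label{new}
(\epsilon_n\wedge\delta_n)\sqrt{\log(np)}\to0,
\end{equation}
together with consistency of the two inputs in Euclidean norm. The Gaussian limit and its center are the same as in CFL. In particular, if the relevant row of $\Theta_0$ is sparse enough, then every consistent posterior can be debiased, however slowly it contracts and however it was computed. For spike-and-slab priors the sparsity conditions are
\begin{equation}\label{range}
(s_\beta\wedge s_\Theta)\log p=o(\sqrt n),\qquad (s_\beta\vee s_\Theta)\log p=o(n).
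\end{equation}
The first is of the optimal order. The second can be dropped if one accepts intervals that are longer by a bounded factor. We also prove the joint theorem for $J\log J=o(n)$, show that it is false for $J\ge2n$, and obtain simultaneous bands for $J$ as large as $p$.

Our procedure keeps the formula \eqref{cfl}, but cross-fits it and calibrates its inputs. Some change is necessary: we show that the original procedure can lose coverage at $s_\beta\asymp n^{2/3}$, even when $\Theta_0$ is the identity. The main new tool is Lemma \ref{Lem:cal}. Starting from any pilot vector with bounded error, one pass through fresh data yields a vector that solves the \emph{population} normal equations to within order $\sqrt{\log(np)/n}$ in every coordinate. The $\ell_1$ and $\ell_2$ rates of the pilot are preserved, and no sparsity is used.

In the frequentist literature, Zhang and Zhang (2014), van de Geer et al.\ (2014) and Javanmard and Montanari (2014) debias the LASSO when $s_\beta\log p=o(\sqrt n)$. The last paper leaves $\Theta_0$ unrestricted but assumes a correct linear model. B\"uhlmann and van de Geer (2015) allow misspecification when both vectors are very sparse, Voltarelli and Oliveira (2026) weaken the tail conditions, and Zhang and Cheng (2017) construct simultaneous bands. Cross-fitting gives the product condition $s_\beta s_\Theta\log^2p=o(n)$ (Chernozhukov et al., 2018), which is stronger than \eqref{range}. The results closest to ours are those of Javanmard and Montanari (2018) and Bellec and Zhang (2022). The latter reach \eqref{range} for Gaussian designs with independent Gaussian errors. For average treatment effects in a correctly specified linear-logistic model, Bradic, Wager and Zhu (2019) dispense with Gaussianity and allow outcome sparsity up to $n^{3/4}/\log p$. Wang and Shah (2024) leave the outcome unrestricted when a sparse logistic propensity model is correct. Bradic et al.\ (2019) give related either-or conditions under approximate sparsity. Dense coefficient vectors are treated for Gaussian designs by Zhu and Bradic (2018) and Bradic, Fan and Zhu (2022), and through recovery of the neighborhood of the regressor by Xiong et al.\ (2026). We assume nothing about the conditional mean of the outcome or of any regressor. To our knowledge, the range \eqref{range} is new at this level of generality even for point estimators.

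In the Bayesian literature, Yang (2019) and Castillo et al.\ (2024) remove the bias by reparametrizing the prior, and work with very sparse coefficient vectors. The correction \eqref{cfl} descends from the one-step posterior of Yiu et al.\ (2025). Breunig, Liu and Yu (2025) prove a doubly robust BvM theorem for treatment effects under a product-rate condition.

Several ingredients are borrowed. Bounding a product of two errors by H\"older's inequality in either direction is the principle behind sparsity double robustness, as explained by Bradic, Wager and Zhu (2019). Our update combines the paired weights of Kivinen and Warmuth (1997) with the product rule of Cesa-Bianchi, Mansour and Stoltz (2007), and its rescaling is in the spirit of Blackwell (1956). The property it enforces is a form of multiaccuracy (H\'ebert-Johnson et al., 2018), for which online methods were developed by Gupta et al.\ (2022). Here the predictor must also remain linear and keep its $\ell_1$ accuracy. A different notion of calibration is used for doubly robust inference by van der Laan, Luedtke and Carone (2024).

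Section 2 describes the procedure. Section 3 gives the theory, first under high-level and then under primitive conditions, and Section 4 concludes. The proofs are in the appendices.

\section{The Calibrated Posterior Correction Procedure}
We observe i.i.d.\ data $\Zn=\{Y_i,X_i\}_{i=1}^n$ with $X_i\in\mathbf R^p$ and
\begin{equation}\label{model}
Y_i=X_i\T\beta_0+\varepsilon_i,\qquad \E[X_i\varepsilon_i]=0 .
\end{equation}
So $\beta_0$ is only a projection coefficient. Put $\Omega_0=\E[X_iX_i\T]$, $\Theta_0=\Omega_0^{-1}$ and $\theta_j=\Theta_0e_j$, where $e_j$ is the $j$th unit vector. The coefficients of interest are labelled $1,\dots,J$.

If \eqref{cfl} is applied to a vector $\beta$ and a row $\hat\theta_j$ that are independent of the data, its $j$th coordinate has bias
\begin{equation}\label{bias}
-(\hat\theta_j-\theta_j)\T\Omega_0(\beta-\beta_0).
\end{equation}
This is small as soon as one error is small in $\ell_1$ and the other, multiplied by $\Omega_0$, is small in $\ell_\infty$. Calibration gives both errors the second property.

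Fix an integer $K\ge3$ and a radius $R\ge1$, and assume for simplicity that $n=Km$. Set
\[
\ell_n=\log(np),\qquad \eta=\sqrt{\ell_n/m}.
\]
Given $m$ observations indexed by $t$, consider either of the score maps
\begin{equation}\label{scores}
g_t(b)=X_t(Y_t-X_t\T b)\qquad\text{or}\qquad g_t(b)=e_j-X_tX_t\T b .
\end{equation}
Each has mean $\Omega_0(b_0-b)$, with target $b_0=\beta_0$ or $b_0=\theta_j$ respectively. Below, $\odot$ is the coordinatewise product and $\mathbf 1$ is the vector of ones.

\begin{algorithm}[H]
\caption{Calibration}\label{Alg}
\begin{algorithmic}
\STATE \textbf{Input:} a pilot $b\in\mathbf R^p$ and maps $g_1,\dots,g_m$. Set $w_0^+=w_0^-=(np)^{-1}\mathbf 1$.
\FOR{$t=1,\dots,m$}
\STATE (a) Set $v_t=w_{t-1}^+-w_{t-1}^-$ and $u_t=v_t/\max\{1,\|v_t\|_2/R\}$.
\STATE (b) Set $w_t^\pm=w_{t-1}^\pm\odot\{(1-\eta^2)\mathbf 1\pm\eta\,g_t(b+u_t)\}$.
\ENDFOR
\STATE \textbf{Output:} $b^\star=b+m^{-1}\sum_{t=1}^mu_t$.
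\end{algorithmic}
\end{algorithm}

Split the sample into folds $I_1,\dots,I_K$ of size $m$, and let $I_{K+1}=I_1$. For each $k$, use the observations outside $I_k\cup I_{k+1}$ to compute an exact or approximate posterior $\Pi^{[k]}$ and estimators $\hat\theta_1^{[k]},\dots,\hat\theta_J^{[k]}$. Calibrate each $\hat\theta_j^{[k]}$ on $I_{k+1}$ with the second map in \eqref{scores}, and call the result $\theta_j^{\star[k]}$. One corrected draw is then produced as follows.
\begin{enumerate}
\item For each $k$, draw $\beta^{[k]}\sim\Pi^{[k]}$. Calibrate it on $I_{k+1}$ with the first map in \eqref{scores}, and call the result $\beta^{\star[k]}$.
\item Independently draw i.i.d.\ $\omega_1,\dots,\omega_n\sim\mathrm{Exp}(1)$. For $i\in I_k$ put $W_i=\omega_i/\sum_{i'\in I_k}\omega_{i'}$.
\item Return $\tilde\beta=K^{-1}\sum_k\tilde\beta^{[k]}\in\mathbf R^J$, where
\begin{equation}\label{draw}
\tilde\beta_j^{[k]}=\beta_j^{\star[k]}+(\theta_j^{\star[k]})\T\sum_{i\in I_k}W_iX_i\big(Y_i-X_i\T\beta^{\star[k]}\big).
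\end{equation}
\end{enumerate}
The law of $\tilde\beta$ given $\Zn$ is our debiased law. Calibrating the draws takes $O(np)$ operations per corrected draw, the same order as evaluating \eqref{cfl}. The posterior is computed $K$ times.

For marginal inference we use the interval $\mathcal C_{n,j}(\alpha)$ between the conditional $\alpha/2$ and $1-\alpha/2$ quantiles of $\tilde\beta_j$. For simultaneous inference we need a center. Let $\check\beta$ be the draw obtained with $W_i=1/m$, and let $\hat\beta_n\in\mathbf R^J$ be its coordinatewise conditional median. The band consists of the intervals
\begin{equation}\label{band}
\hat\beta_{n,j}\pm n^{-1/2}\hat c_n(1-\alpha),\qquad j=1,\dots,J,
\end{equation}
where $\hat c_n(1-\alpha)$ is the conditional $1-\alpha$ quantile of $\sqrt n\|\tilde\beta-\hat\beta_n\|_\infty$.

\section{Main Theoretical Results}
The law of the data, $p$ and $J$ may depend on $n$. The symbols $P$, $O_P$ and $o_P$ refer to the joint law of the data, the posterior draws and the weights. Constants $c,C>0$ depend only on $K$, $R$ and the constant $M$ below, unless stated otherwise. We write $\|\cdot\|_{\psi_a}$ for Orlicz norms, and $\|X\|_{\psi_2}=\sup_{\|v\|_2=1}\|v\T X\|_{\psi_2}$ for vectors. As in CFL, $d_{BL}$ is the bounded Lipschitz distance with respect to $\|\cdot\|_\infty$, and $E_J=(e_1,\dots,e_J)$. Put
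\[
L_J=\log(eJ),\qquad \xi_i=E_J\T\Theta_0X_i\varepsilon_i,\qquad \Sigma_{0,J}=\E[\xi_i\xi_i\T],\qquad T_n=n^{-1/2}\sum_{i=1}^n\xi_i .
\]

\subsection{Bernstein--von Mises Theorem}
\begin{ass}[Moments and dimension]\label{A1}
For a constant $M\ge1$: (i) the data are i.i.d.\ and satisfy \eqref{model}, with $\|X_i\|_{\psi_2}\le M$ and $\|\varepsilon_i\|_{\psi_2}\le M$; (ii) the eigenvalues of $\Omega_0$ lie in $[1/M,M]$; (iii) $\ell_n^2\log(nJ)=o(n)$.
\end{ass}

\begin{ass}[Inputs]\label{A2}
(i) For some $\epsilon_n,\delta_n\in(0,\infty]$ and every $k$,
\[
\|\beta^{[k]}-\beta_0\|_1=O_P(\epsilon_n),\qquad \max_{j\le J}\|\hat\theta_j^{[k]}-\theta_j\|_1=O_P(\delta_n).
\]
(ii) $P\{D_n\le R/(2M)\}\to1$, where $D_n$ is the largest of the errors $\|\beta^{[k]}-\beta_0\|_2$ and $\|\hat\theta_j^{[k]}-\theta_j\|_2$ over $k\le K$ and $j\le J$.
\end{ass}

\begin{ass}[Nondegeneracy]\label{A3}
The eigenvalues of $\E[X_iX_i\T\mathrm{Var}(Y_i\mid X_i)]$ are at least $1/M$.
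\end{ass}

Assumption \ref{A1}(i) is the model of CFL. Parts (ii) and (iii) are absent from their high-level theorems, but for $J\le n$ both follow from their primitive conditions. Assumption \ref{A2}(i) merely names the two rates, and either may diverge. Part (ii) holds for every $R$ if the inputs are consistent. Unlike CFL, we do not assume that an asymptotically linear centering estimator exists, and we place no condition on the product of $\hat\Theta_n$ with the sample Gram matrix.

\begin{thm}\label{Thm1}
Let $J=1$ and let Assumptions \ref{A1} and \ref{A2} hold. If $(\epsilon_n\wedge\delta_n)\sqrt{\ell_n}\to0$ and $D_n=o_P(1)$, then $\sqrt n(\hat\beta_{n,1}-\beta_{0,1})=T_n+o_P(1)$ and
\[
d_{BL}\Big(\mathcal L\big(\sqrt n(\tilde\beta_1-\hat\beta_{n,1})\mid\Zn\big),\,N(0,\sigma_{0,1}^2)\Big)\overset{P}{\to}0,
\qquad \sigma_{0,1}^2=\E[(\theta_1\T X_i\varepsilon_i)^2].
\]
\end{thm}

The procedure does not need to know which input is the accurate one. For a growing number of coefficients, suppose that $D_n=O_P(r_n)$ and define
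\[
a_n=(\epsilon_n\wedge\delta_n)\sqrt{\ell_n}+r_n\sqrt{L_J}+\ell_n/\sqrt n .
\]

\begin{thm}\label{Thm2}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $a_n\to0$. Then $\|\sqrt n(\hat\beta_n-E_J\T\beta_0)-T_n\|_\infty=O_P(a_n)$. Write $\mathcal L_n$ for the law of $\sqrt n(\tilde\beta-\hat\beta_n)$ given $\Zn$.
\begin{enumerate}
\item[(i)] Let $J\le n$. On an enlarged probability space there is $\bar{\mathbb G}\sim N(0,\Sigma_{0,J})$, independent of $\Zn$, such that
\[
\|\sqrt n(\tilde\beta-\hat\beta_n)-\bar{\mathbb G}\|_\infty=O_P(a_n+b_n).
\]
Here $b_n=(JL_J^2/n)^{1/4}$ in general, and $b_n=(JL_J/n)^{1/2}$ under Assumption \ref{A3}. Hence $d_{BL}(\mathcal L_n,N(0,\Sigma_{0,J}))=o_P(1)$ if $b_n\to0$.
\item[(ii)] If Assumption \ref{A3} holds and $J\ge2n$, then $d_{BL}(\mathcal L_n,N(0,\Sigma_{0,J}))\ge c$ with probability tending to one.
\item[(iii)] Let $J\le p$ be arbitrary. If Assumption \ref{A3} holds, $a_n\sqrt{L_J}\to0$ and $\log^5(nJ)=o(n)$, then
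\[
\sup_{A}\big|\mathcal L_n(A)-N(0,\Sigma_{0,J})(A)\big|=o_P(1),
\]
where $A$ ranges over the rectangles of $\mathbf R^J$.
\end{enumerate}
\end{thm}

By (ii), the range of $J$ in (i) is optimal up to a logarithm for the metric used by CFL. Rectangles are all that is needed for coverage.

\begin{cor}\label{Cor}
Let Assumption \ref{A3} hold and $\alpha\in(0,1)$. Under the conditions of Theorem \ref{Thm1}, $P\{\beta_{0,1}\in\mathcal C_{n,1}(\alpha)\}\to1-\alpha$. Under those of Theorem \ref{Thm2}(iii), the band \eqref{band} covers $\beta_{0,1},\dots,\beta_{0,J}$ simultaneously with probability tending to $1-\alpha$.
\end{cor}

We next let one input be inconsistent, as is to be expected when its target is dense. The folds may then fail to be asymptotically independent, so we use the draw \eqref{draw} from a single fold.

\begin{thm}\label{Thm3}
Let $J=1$, let Assumptions \ref{A1}--\ref{A3} hold, and let $(\epsilon_n\wedge\delta_n)\sqrt{\ell_n}\to0$. Let $\mathcal C^{[1]}_n(\alpha)$ be the interval between the conditional $\alpha/2$ and $1-\alpha/2$ quantiles of $\tilde\beta_1^{[1]}$. Its length is $O_P(n^{-1/2})$, and the following hold.
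\begin{enumerate}
\item[(i)] If $\|\beta^{[1]}-\beta_0\|_2=o_P(1)$, or if $\Pi^{[1]}$ is a point mass, then $P\{\beta_{0,1}\in\mathcal C_n^{[1]}(\alpha)\}\to1-\alpha$.
\item[(ii)] In all cases, $\liminf_nP\{\beta_{0,1}\in\mathcal C_n^{[1]}(\alpha)\}\ge1-2\alpha$.
\end{enumerate}
\end{thm}

Exact asymptotic coverage is therefore always available. It suffices to fix one posterior draw, regard it as part of the data, and redraw only the weights.

\subsection{Primitive Conditions}
We use the benchmark specification of CFL. Given $\varpi\sim\mathrm{Beta}(1,p^{\varkappa})$, the prior $\pi$ makes the coefficients independent, equal to zero with probability $1-\varpi$ and Laplace with rate $\lambda$ otherwise. The working likelihood is Gaussian with unit variance. The initial law is either the exact posterior or its mean-field approximation (Ray and Szab\'o, 2022). The latter is the Kullback--Leibler projection of the posterior onto products of laws $\gamma_jN(\mu_j,\sigma_j^2)+(1-\gamma_j)\delta_0$.

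The rows of $\Theta_0$ are estimated by the nodewise LASSO. If $\bX$ is the design matrix of the $N=n-2m$ training observations, then $\hat\theta_j=\hat c_j/\hat\tau_j^2$, where
\[
\hat c_j\in\arg\min_{v:\,v_j=1}\Big\{\frac{\|\bX v\|_2^2}{N}+2\lambda_\Theta\|v_{-j}\|_1\Big\},\qquad
\hat\tau_j^2=\frac{\|\bX\hat c_j\|_2^2}{N}+\lambda_\Theta\|\hat c_{j,-j}\|_1 .
\]
Let $s_\beta=1\vee\|\beta_0\|_0$ and $s_\Theta=\max_{j\le J}\|\theta_j\|_0$. Only the rows of interest enter $s_\Theta$.

\begin{ass}[Hyperparameters and tuning]\label{A4}
(i) $\log n\le M\log p$; (ii) $\lambda_\Theta=A_0\eta$, and the constants $A_0$ and $\varkappa$ exceed thresholds depending only on $M$ and $K$; (iii) $p^{-\varkappa}\le\lambda\le1$ and $\lambda\|\beta_0\|_1=O(s_\beta\log p)$.
\end{ass}

\begin{pro}\label{Pro1}
Let Assumptions \ref{A1} and \ref{A4} hold, and use either the exact or the mean-field posterior.
\begin{enumerate}
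\item[(i)] Under \eqref{range}, Assumption \ref{A2} holds with
\[
a_n\asymp\frac{(s_\beta\wedge s_\Theta)\log p}{\sqrt n}+\sqrt{\frac{(s_\beta\vee s_\Theta)L_J\log p}{n}} .
\]
In particular, for $J=1$ the conclusion of Theorem \ref{Thm1} holds.
\item[(ii)] Let $J=1$, $\|\beta_0\|_2\le M$ and $R\ge6M^2$, and replace by zero any input whose Euclidean norm exceeds $2M$. Under Assumption \ref{A3}, Theorem \ref{Thm3} applies whenever $(s_\beta\wedge s_\Theta)\log p=o(\sqrt n)$. The other sparsity level may equal $p$.
\end{enumerate}
\end{pro}

\begin{rem}
The first condition in \eqref{range} has the optimal order. Even in Gaussian models with $s_\beta\le c\min(p^{0.49},n/\log p)$, the minimax error for one coefficient is at least of order $n^{-1/2}+(s_\beta\wedge s_\Theta)\log p/n$. See Javanmard and Montanari (2018, Proposition 4.2), who build on Cai and Guo (2017).
\end{rem}

\begin{rem}
A large $\varkappa$ and the bound on $\lambda\|\beta_0\|_1$ serve only to prove contraction under a misspecified likelihood. With independent $N(0,1)$ errors and the hyperparameters allowed by CFL, one can instead take the contraction rates from Castillo, Schmidt-Hieber and van der Vaart (2015, Theorem 2) and Ray and Szab\'o (2022, Theorem 1).
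\end{rem}

\subsection{Additional Discussions}
A finer analysis of the original procedure could not give Proposition \ref{Pro1}. The next result is a posterior counterpart of the bias that Bellec and Zhang (2022) found for the unadjusted debiased LASSO. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

\begin{pro}\label{Pro2}
For every $A>0$ there are models satisfying Assumptions \ref{A1} and \ref{A3}, with $p=n$, $\Theta_0=I_p$, independent $N(0,1)$ errors and $s_\beta\sim2(An)^{2/3}$, for which the following holds. Apply \eqref{cfl} with the full-sample exact posterior and nodewise LASSO, tuned as in Assumption \ref{A4} with $\lambda\asymp n^{-1/2}$. Then the coverage of the equal-tailed $1-\alpha$ interval for $\beta_{0,1}$ tends to
\[
\Phi(z_\alpha+A\sqrt{2/\pi})-\Phi(-z_\alpha+A\sqrt{2/\pi}).
\]
\end{pro}

This limit is below $1-\alpha$ and tends to zero as $A$ grows. In the same models, Proposition \ref{Pro1} and Corollary \ref{Cor} give exact asymptotic coverage for the calibrated procedure.

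The gain in $J$, by contrast, does not depend on calibration. Under the hypotheses of their Theorem 4.1, CFL show that their centered and scaled draw equals $\sqrt n\,\Theta_0\sum_i(W_{ni}-1/n)X_i\varepsilon_i+o_P(1)$ in sup norm. If Assumption \ref{A1} also holds, Lemma \ref{Lem:gauss} therefore extends their joint bounded Lipschitz limit to $J\log^2J=o(n)$, with their algorithm unchanged.

\section{Conclusion \& Extensions}
After calibration, a posterior correction needs only one accurate input. This gives BvM theorems up to the optimal order of sparsity, for exact and approximate posteriors, without Gaussianity or correct specification. Our results are asymptotic, and we have not studied finite-sample performance. We leave open whether the factor two in Theorem \ref{Thm3}(ii) and the logarithm in the condition $J\log J=o(n)$ can be removed. Extending the argument to generalized linear models would need a further idea, because the bias is then not exactly bilinear as in \eqref{bias}.

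\appendix
\section{Proofs of Main Results}
Fix a fold $k$ and write $h=\beta^{\star[k]}-\beta_0$, $\theta_j^\star=\theta_j^{\star[k]}$ and $d_j=\theta_j^\star-\theta_j$. Let $\mathcal G$ be the $\sigma$-field generated by the data outside $I_k$ and by $\beta^{[k]}$. Since $h_j=\theta_j\T\Omega_0h$, we can write \eqref{draw} as
\begin{equation}\label{dec}
\tilde\beta_j^{[k]}-\beta_{0,j}=\sum_{i\in I_k}W_i(\xi_{ij}+\chi_{ij})-d_j\T\Omega_0h,
\quad
\chi_{ij}=d_j\T X_i\varepsilon_i-(\theta_j^\star)\T(X_iX_i\T-\Omega_0)h .
\end{equation}
The inputs are independent of the calibration fold. We may therefore condition on them and apply Lemma \ref{Lem:cal} $J+1$ times. Under Assumptions \ref{A1} and \ref{A2}, there is a $\mathcal G$-measurable event of probability tending to one on which, for all $j\le J$,
\begin{equation}\label{good}
\|\Omega_0h\|_\infty\vee\|\Omega_0d_j\|_\infty\le C\eta,\qquad \|h\|_2\vee\|d_j\|_2\le C(D_n+\eta)\le C .
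\end{equation}
The lemma also gives $\|h\|_1=O_P(\epsilon_n+\eta)$ and $\max_j\|d_j\|_1=O_P(\delta_n+\eta)$. H\"older's inequality, applied in the better direction, yields
\begin{equation}\label{hold}
\sqrt n\max_{j\le J}|d_j\T\Omega_0h|=O_P\big((\epsilon_n\wedge\delta_n)\sqrt{\ell_n}+\ell_n/\sqrt n\big).
\end{equation}
Given $\mathcal G$, the vectors $\chi_i$, $i\in I_k$, are i.i.d.\ and centered. On \eqref{good} their coordinates have $\psi_1$ norm at most $C(D_n+\eta)$.

\begin{proof}[Proof of Theorem \ref{Thm1}]
Since $D_n=o_P(1)$, we have $D_n=O_P(r_n)$ for some $r_n\to0$. Then $a_n\to0$, and the claim is the case $J=1$ of Theorem \ref{Thm2}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm2}]
Vector remainders are measured in sup norm. Assumption \ref{A1}(iii) gives $L_J^3=o(n)$. By tool (T1) of Appendix B with $a=1/2$, applied conditionally on $\mathcal G$,
\[
\frac1{\sqrt m}\sum_{i\in I_k}\omega_i\chi_i=O_P\big((r_n+\eta)\sqrt{L_J}\big),\qquad
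\frac1{\sqrt m}\sum_{i\in I_k}\omega_i\xi_i=O_P(\sqrt{L_J}).
\]
Also $m^{-1}\sum_{i\in I_k}\omega_i=1+O_P(m^{-1/2})$ and $\eta\sqrt{L_J}\le C\ell_n/\sqrt n$. Insert these bounds and \eqref{hold} in \eqref{dec}, and average over $k$. This gives
\[
\sqrt n(\tilde\beta-E_J\T\beta_0)=T_n+U_n+O_P(a_n),\qquad U_n=n^{-1/2}\sum_{i=1}^n(\omega_i-1)\xi_i .
\]
The same argument with $\omega_i\equiv1$ gives $\sqrt n(\check\beta-E_J\T\beta_0)=T_n+O_P(a_n)$. Suppose this last remainder exceeds $Ba_n$ with probability at most $\gamma$. By Markov's inequality, with probability at least $1-2\gamma$ its conditional probability of exceeding $Ba_n$ is below $1/2$. All its coordinatewise conditional medians then lie in $[-Ba_n,Ba_n]$. This proves the expansion of $\hat\beta_n$, and hence
\begin{equation}\label{exp}
\sqrt n(\tilde\beta-\hat\beta_n)=U_n+O_P(a_n).
\end{equation}
Note that $\|v\T\xi_i\|_{\psi_1}\le M^3\|v\|_2$. Under Assumption \ref{A3} we also have $\lambda_{\min}(\Sigma_{0,J})\ge M^{-3}$, because $\E[\varepsilon_i^2\mid X_i]\ge\mathrm{Var}(Y_i\mid X_i)$.

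(i) Apply Lemma \ref{Lem:gauss}(a) with $\nu=(J/n)^{1/4}$, or with $\nu\downarrow0$ under Assumption \ref{A3}. An optimal coupling of $\mathcal L(U_n\mid\Zn)$ and $N(0,\Sigma_{0,J})$ can be chosen measurably in $\Zn$ (Villani, 2009, Corollary 5.22). Draw $\bar{\mathbb G}$ from it given $(\Zn,U_n)$. Its law given $\Zn$ is $N(0,\Sigma_{0,J})$, and $\E\|U_n-\bar{\mathbb G}\|_\infty\le Cb_n$. With \eqref{exp} this proves the coupling. The distance $d_{BL}$ is at most the conditional mean of the coupling error truncated at $2$, which is $o_P(1)$ if $b_n\to0$.

(ii) The vector $U_n$ lies in $\mathcal V=\mathrm{span}(\xi_1,\dots,\xi_n)$. The function $f(y)=\frac12\min\{1,\mathrm{dist}_\infty(y,\mathcal V)\}$ has bounded Lipschitz norm at most one, and $\int f\,d\mathcal L_n=o_P(1)$ by \eqref{exp}. For fixed $\mathcal V$ and $G\sim N(0,\Sigma_{0,J})$, we have $\mathrm{dist}_\infty(G,\mathcal V)^2\ge\mathrm{dist}_2(G,\mathcal V)^2/J$. The right side stochastically dominates $M^{-3}\chi^2_{J-n}/J$. Since $J-n\ge J/2$, it follows that $\E f(G)\ge c$.

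(iii) By Lemma \ref{Lem:gauss}(b), the claim holds for the conditional law of $U_n$. Choose $t_n$ with $a_n=o(t_n)$ and $t_n\sqrt{L_J}\to0$. The remainder in \eqref{exp} exceeds $t_n$ with conditional probability $o_P(1)$. Moving every face of a rectangle by $t_n$ changes its Gaussian measure by $o(1)$, by (T2).
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
By (T3), the expansion of $\hat\beta_n$ and the argument just given, the law of $\sqrt n(\hat\beta_n-E_J\T\beta_0)$ is also within $o(1)$ of $N(0,\Sigma_{0,J})$ on rectangles. Let $H$ be the continuous distribution function of $\|G\|_\infty$ for $G\sim N(0,\Sigma_{0,J})$. For small $\gamma>0$, Theorem \ref{Thm2}(iii) places $\hat c_n(1-\alpha)$ between $H^{-1}(1-\alpha-\gamma)$ and $H^{-1}(1-\alpha+\gamma)$ with probability tending to one. The coverage of the band is therefore within $\gamma+o(1)$ of $1-\alpha$. For $J=1$, the endpoints of $\mathcal C_{n,1}(\alpha)$ are $\hat\beta_{n,1}\pm n^{-1/2}\{\sigma_{0,1}z_\alpha+o_P(1)\}$, which gives the first claim.
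\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm3}]
Take $k=j=1$ and $\phi_i=\xi_{i1}+\chi_{i1}$. On \eqref{good} and given $\mathcal G$, the $\phi_i$ are i.i.d.\ and centered, with bounded $\psi_1$ norm. Their variance $\sigma^2$ is that of $(\theta_1^\star)\T X_i(Y_i-X_i\T\beta^{\star[1]})$. By the law of total variance and Assumption \ref{A3}, $\sigma^2\ge\|\theta_1^\star\|_2^2/M$. Also $M\|\theta_1^\star\|_2\ge e_1\T\Omega_0\theta_1^\star\ge1-C\eta$. So $c\le\sigma\le C$ on \eqref{good}; we set $\sigma=1$ off that event. By \eqref{dec} and \eqref{hold},
\[
\sqrt m(\tilde\beta_1^{[1]}-\beta_{0,1})=T+U+o_P(1),\quad T=\frac1{\sqrt m}\sum_{i\in I_1}\phi_i,\quad U=\frac1{\sqrt m}\sum_{i\in I_1}(\omega_i-1)\phi_i .
\]
The left side is $O_P(1)$, hence so are its conditional quantiles. This gives the length. The Berry--Esseen theorem, applied given $\mathcal G$, shows that $T/\sigma\Rightarrow N(0,1)$. Lemma \ref{Lem:gauss}(b), applied given $\mathcal G$, shows that the distribution function of $U/\sigma$ given the data and the draw tends uniformly to $\Phi$ in probability. The distribution function $F$ of the left side given $\Zn$ therefore satisfies
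\begin{equation}\label{mix}
\sup_y\big|F(y)-\E[\Phi((y-T)/\sigma)\mid\Zn]\big|=o_P(1).
\end{equation}

(i) If $\Pi^{[1]}$ is a point mass, $(T,\sigma)$ is a function of the data. If it is consistent, Lemma \ref{Lem:cal} gives $\|h\|_2=o_P(1)$. By Chebyshev's inequality, $(T,\sigma)$ is then within $o_P(1)$ of its value at $h=0$, which is a function of the data. In both cases \eqref{mix} shows that the two quantiles of $F$ are $T\pm\sigma z_\alpha+o_P(1)$, and the claim follows.

(ii) We use the argument of Meng (1994) for averaged $p$-values. The variable $V=\Phi(-T/\sigma)$ is asymptotically uniform. Let $\bar V=\E[V\mid\Zn]$, so that $F(0)=\bar V+o_P(1)$. For $0<t<1/2$, Jensen's inequality gives
\[
P(\bar V\le t)\le t^{-1}\E(2t-\bar V)_+\le t^{-1}\E(2t-V)_+\to2t ,
\]
and the same holds for $1-\bar V$. Noncoverage requires $F(0)<\alpha/2$ or $F(0)\ge1-\alpha/2$. Let $t\downarrow\alpha/2$.
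\end{proof}

\begin{proof}[Proof of Proposition \ref{Pro1}]
Work with one training sample, with design $\bX$ and error vector $\varepsilon$. Write $\|v\|_\Omega^2=v\T\Omega_0v$. By (T5) and Bernstein's inequality, with probability tending to one,
\begin{gather}
\big|N^{-1/2}\|\bX v\|_2-\|v\|_\Omega\big|\le C\eta\|v\|_1\quad\text{for all }v,\label{dev}\\
\|\bX\T\varepsilon\|_\infty\le CN\eta,\qquad \|\varepsilon\|_2^2\le CN,\qquad \max_j\|N^{-1}\bX\T\bX\theta_j-e_j\|_\infty\le C\eta .\label{sco}
\end{gather}

\emph{The posterior, when $s=s_\beta$ satisfies $s\eta^2\to0$.} We use the standard variational comparison; see Alquier and Ridgway (2020). In this step let $h=\beta-\beta_0$ and $\Lambda=\frac12\|\bX h\|_2^2-\varepsilon\T\bX h$. Let $\mathcal S=\{\beta:\|\beta\|_0+s\le c/\eta^2\}$ with $c$ small. We have $\|h\|_1\le(\|\beta\|_0+s)^{1/2}\|h\|_2$, so \eqref{dev} gives $\|\bX h\|_2^2\ge cn\|h\|_2^2$ on $\mathcal S$. Off $\mathcal S$ we use $\Lambda\ge-\frac12\|\varepsilon\|_2^2$. With \eqref{sco}, for all $\beta$,
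\begin{equation}\label{lam}
\Lambda\ge cn\|h\|_2^2\,1_{\mathcal S}-C_0(\|\beta\|_0+s)\ell_n,
\end{equation}
where $C_0$ does not depend on $\varkappa$. The prior probability of a support $S$ is
\begin{equation}\label{prior}
\pi(S)=\frac{p^\varkappa}{p^\varkappa+p}\prod_{i=1}^{|S|}\frac{i}{p^\varkappa+p-i}.
\end{equation}
Thus $\pi(S)\ge\frac12(2p^\varkappa)^{-|S|}$ and $\pi(\|\beta\|_0=k)\le p^{(1-\varkappa)k}$. Take $\varkappa$ so large that $p^{1-\varkappa}e^{(C_0+1)\ell_n}\le1/2$. The Donsker--Varadhan inequality then gives, for every law $Q$,
\[
\mathrm{KL}(Q\|\pi)\ge(C_0+1)\ell_n\,\E_Q\|\beta\|_0-\log2 .
\]
Both initial laws minimize $\E_Q\Lambda+\mathrm{KL}(Q\|\pi)$ over a class containing the product law $Q_0$ with marginals $N(\beta_{0,j},1/n)$ on the support of $\beta_0$ and $\delta_0$ elsewhere. By \eqref{dev}, $\E_{Q_0}\Lambda\le Cs$. By \eqref{prior} and Assumption \ref{A4}(iii),
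\[
\mathrm{KL}(Q_0\|\pi)\le\log2+s\log(2p^\varkappa)+s\log(2\sqrt n/\lambda)+\lambda(\|\beta_0\|_1+s)=O(s\ell_n).
\]
Combining these bounds with \eqref{lam}, the initial law $Q$ satisfies
\[
\E_Q\big[cn\|h\|_2^2\,1_{\mathcal S}+\ell_n\|\beta\|_0\big]=O(s\ell_n).
\]
By Markov's inequality $\|\beta\|_0=O_P(s)$, so $\beta\in\mathcal S$ with probability tending to one. It follows that $\|h\|_2=O_P(\sqrt s\,\eta)$ and $\|h\|_1=O_P(s\eta)$.

\emph{The nodewise LASSO, when $s=s_\Theta$ satisfies $s\eta^2\to0$.} We follow van de Geer et al.\ (2014); constants may depend on $A_0$. Put $\tau_j^2=1/(\Theta_0)_{jj}\in[1/M,M]$ and $c_j=\tau_j^2\theta_j$. Then $\|c_j\|_\Omega=\tau_j$, $\|c_j\|_2\le C$ and $\|c_j\|_1\le C\sqrt s$. Let $S$ be the support of $c_j$ and $\Delta=\hat c_j-c_j$. For $A_0$ large, \eqref{sco} and the optimality of $\hat c_j$ give
\[
N^{-1}\|\bX\Delta\|_2^2+\lambda_\Theta\|\Delta_{S^c}\|_1\le3\lambda_\Theta\|\Delta_S\|_1 .
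\]
So $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$, and \eqref{dev} yields $\|\Delta\|_2\le C\sqrt s\,\eta$. Using \eqref{dev} again, $|\hat\tau_j^2-\tau_j^2|\le C\sqrt s\,\eta$. Hence $\|\hat\theta_j-\theta_j\|_2\le C\sqrt s\,\eta$ and $\|\hat\theta_j-\theta_j\|_1\le Cs\eta$ for all $j\le J$.

Part (i) follows with $\epsilon_n=s_\beta\eta$, $\delta_n=s_\Theta\eta$ and $r_n=(s_\beta\vee s_\Theta)^{1/2}\eta$. In part (ii) both targets have norm at most $M$, so $D_n\le3M\le R/(2M)$. The input with the sparser target is consistent. With probability tending to one it is not replaced by zero, and so it keeps its $\ell_1$ rate.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pro2}]
Let $S,S'\subset\{2,\dots,n\}$ be disjoint sets of size $q=\lfloor(An)^{2/3}\rfloor$. One observation is generated as follows. Let $x_1$ be a random sign, let $\zeta_2,\dots,\zeta_n$ be independent $N(0,1)$, and put $V=q^{-1/2}\sum_{j\in S'}\zeta_j$. Set
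\[
x_j=(1+x_1\,\mathrm{sgn}\,V)^{1/2}\zeta_j\quad(j\in S),\qquad x_j=\zeta_j\quad(j\notin S\cup\{1\}).
\]
The regressor $X=(x_1,\dots,x_n)\T$ has $\Omega_0=I_p$ and $\E e^{v\T X}\le e^{\|v\|_2^2}$. Let $\beta_0$ equal $1$ on $S$, $n^{-1/2}$ on $S'$, and zero elsewhere. From now on $V\in\mathbf R^n$ collects the $n$ observations, $\bX_j$ is a column of the full design, and $\mathsf P$ is the projection onto the span of $\bX_S$. With $b=\sqrt{q/n}$, put $y=Y-\bX_S\mathbf 1=\varepsilon+bV$. The bounds below hold with probability tending to one.

By \eqref{dev}, all Gram matrices of $O(q\log n)$ columns equal $n\{I+o(1)\}$ in operator norm. Let $v$ be $V$ or a column outside $S$. Given those columns, $\bX_S\T v$ is centered isotropic Gaussian with coordinate variance at most $2\|v\|_2^2\le4n$. So $\|\mathsf Pv\|_2^2\le Cq$ for all such $v$. Consequently $b|\bX_j\T\mathsf PV|=O(\sqrt n)$ for $j\notin S$. Bernstein's inequality gives $b|\bX_j\T V|\le\sqrt n+Cb\sqrt{n\ell_n}$. Adding a Gaussian tail bound for $\varepsilon$, we get
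\begin{equation}\label{res}
\max_{j\notin S}|\bX_j\T(I-\mathsf P)y|\le C\sqrt{n\ell_n}.
\end{equation}

Let $h=\beta-\beta_0$. By the preceding proof, the posterior concentrates on the set $\mathcal B$ where $\|\beta\|_0\le q\log n$ and $\|h\|_2\le n^{-1/7}$. On $\mathcal B$ the support contains $S$, and $\lambda\|h\|_1\to0$ uniformly. Let $\Pi'$ be the probability measure proportional to
\[
\sum_{B\subset S^c,\ |B|\le q\log n}\pi(S\cup B)(\lambda/2)^{|B|}e^{-\|Y-\bX\beta\|_2^2/2}\,d\beta_{S\cup B}.
\]
After conditioning on $\mathcal B$, the posterior and $\Pi'$ have density ratio $1+o(1)$. By Gaussian integration, \eqref{prior} and \eqref{res}, the mass of the term $B$ is at most $(p^{1-\varkappa}e^{C\ell_n})^{|B|}$ times that of $B=\emptyset$. There are at most $p^k$ sets of size $k$, so for large $\varkappa$ the term $B=\emptyset$ has mass $1-o(1)$. Under that term $\beta_{S^c}=0$ and
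\[
\bX h=\mathsf P(\varepsilon+\varepsilon'+bV)-bV,
\]
with $\varepsilon'\sim N(0,I_n)$ independent of the data. Then $\|h\|_2^2=O_P(q/n)$, so this law also concentrates on $\mathcal B$. It is therefore within $o_P(1)$ of the posterior in total variation, and we may draw $\beta$ from it.

Both $\bX_1\T\mathsf P(\varepsilon+\varepsilon')$ and $b\bX_1\T V$ are $O_P(\sqrt q)$. Further, $\bX_1\T\mathsf PV=n^{-1}(\bX_S\T\bX_1)\T(\bX_S\T V)+o_P(q)$. Given $(\bX_1,V)$, this inner product is a sum of $q$ i.i.d.\ terms with variance $O_P(n^2)$ and mean $\sum_i(X_{i1}V_i+|V_i|)=n\{\sqrt{2/\pi}+o_P(1)\}$. Since $bq/\sqrt n\to A$, we obtain $n^{-1/2}\bX_1\T\bX h\to A\sqrt{2/\pi}$ in probability.

By \eqref{sco} the nodewise LASSO returns $\hat c_1=e_1$, and so $\hat\theta_1=e_1$. Also $n^{-1/2}\sum_i(\omega_i-1)X_{i1}X_i\T h$ has conditional variance $\|\bX h\|_2^2/n=o_P(1)$. Hence $\sqrt n$ times the first coordinate of \eqref{cfl} equals $T_n+U_n-A\sqrt{2/\pi}+o_P(1)$. Here $\beta_{0,1}=0$, $T_n\sim N(0,1)$, and $U_n$ is conditionally asymptotically $N(0,1)$ by Lemma \ref{Lem:gauss}. The coverage formula follows.
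\end{proof}

\section{Technical Lemmas and Proofs}
\begin{lem}[Calibration]\label{Lem:cal}
Let Assumption \ref{A1} hold. Run Algorithm \ref{Alg} with either map in \eqref{scores}, from a nonrandom $b$ such that $a=b_0-b$ satisfies $\|a\|_2\le R/(2M)$. For all large $n$, uniformly in $b$ and $j$, the following hold with probability at least $1-C/(nJ)$:
\[
\|\Omega_0(b^\star-b_0)\|_\infty\le C\eta,\quad
\|b^\star-b_0\|_1\le C(\|a\|_1+\eta),\quad
\|b^\star-b_0\|_2\le C(\|a\|_2+\eta).
\]
\end{lem}

\begin{proof}
Put $x=\log(nJ)\le\ell_n=m\eta^2$. Assumption \ref{A1}(iii) says that $\eta\sqrt{\ell_nx}\to0$, and so $\eta x\to0$. Abbreviate $g_t=g_t(b+u_t)$, and let $\mathcal F_t$ be generated by the first $t$ observations. The vectors $u_t,v_t$ are $\mathcal F_{t-1}$-measurable and $\|u_t\|_2\le R$.

\emph{Step 1: a good event.} We have $g_t=X_t\rho_t$ or $g_t=e_j+X_t\rho_t$, where the scalar $\rho_t$ has $\psi_2$ norm at most $C$ given $\mathcal F_{t-1}$. So $\zeta_t=g_t-\Omega_0(a-u_t)$ is a conditionally sub-exponential martingale difference:
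\begin{equation}\label{mgf}
\E[e^{y\T\zeta_t}\mid\mathcal F_{t-1}]\le e^{C\|y\|_2^2}\qquad\text{if }\|y\|_2\le c .
\end{equation}
With probability at least $1-Ce^{-x}$,
\begin{equation}\label{ev}
\max_t\|g_t\|_\infty\le C\sqrt{\ell_nx},\qquad
\max_{i\le p}\sum_{t=1}^m(\eta^2g_{ti}^2\wedge1)\le C\ell_n,\qquad
\Big\|\sum_{t=1}^m\zeta_t\Big\|_\infty\le Cm\eta .
\end{equation}
The first bound follows from the sub-Gaussian tails of the $mp$ entries $X_{ti}$ and the $m$ scalars $\rho_t$. For the second, $e^y\le1+2y$ on $[0,1]$ shows that each sum has exponential moment at most $e^{Cm\eta^2}$. For the third, use \eqref{mgf} with $y=\pm\eta e_i$. Markov's inequality and a union bound complete both arguments.

On \eqref{ev}, for large $n$, every factor $1-\eta^2\pm\eta g_{ti}$ lies in $[1/2,3/2]$, so all weights are positive. The total weight $\Psi_t=\|w_t^+\|_1+\|w_t^-\|_1$ then obeys the exact recursion
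\begin{equation}\label{rec}
\Psi_t=(1-\eta^2)\Psi_{t-1}+\eta\,v_t\T g_t,\qquad \Psi_0=2/n .
\end{equation}
Note that $\|u_t\|_1\le\|v_t\|_1\le\Psi_{t-1}$ always holds.

\emph{Step 2: bounded weights force small cumulative scores.} Fix $H\in[1,n]$. Let $\tau$ be the first $t\le m$ with $\Psi_t>H$, or $\tau=m$ if there is none. Put $G=\sum_{t\le\tau}g_t$. On \eqref{ev}, each weight at time $\tau$ is at most $3n/2$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
\[
\log(3n/2)\ge\log w_{\tau i}^\pm\ge-\ell_n\pm\eta G_i-m\eta^2-2m\eta^4-2\sum_{t\le\tau}\eta^2g_{ti}^2 .
\]
Therefore, with a constant that does not depend on $H$,
\begin{equation}\label{G}
\|G\|_\infty\le C\ell_n/\eta=Cm\eta .
\end{equation}

\emph{Step 3: the drift.} Choose $z\in\{0,a\}$ to minimize $\mathcal E=\|a-z\|_2^2+\eta\|z\|_1+\eta^2$, so that
\[
\mathcal E=\min\{\|a\|_2^2,\ \eta\|a\|_1\}+\eta^2 .
\]
Write $v_t=k_tu_t$ with $k_t=\max\{1,\|v_t\|_2/R\}$. If $k_t>1$, then $\|u_t\|_2=R$, and hence $\|z\|_\Omega\le\|a\|_\Omega\le\frac12\|u_t\|_\Omega$. In that case $\frac12\|u_t\|_\Omega\le\|u_t-z\|_\Omega\le\frac32\|u_t\|_\Omega$ and
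\[
u_t\T\Omega_0(a-u_t)\le-\tfrac12\|u_t\|_\Omega^2\le-\tfrac29\|u_t-z\|_\Omega^2 .
\]
Now use $v_t-z=(u_t-z)+(k_t-1)u_t$ and the identity
\[
2(u_t-z)\T\Omega_0(a-u_t)=\|a-z\|_\Omega^2-\|u_t-a\|_\Omega^2-\|u_t-z\|_\Omega^2 .
\]
Whether or not $k_t>1$, we obtain
\begin{align}
(v_t-z)\T\Omega_0(a-u_t)&\le\tfrac12\|a-z\|_\Omega^2-\tfrac12\|u_t-a\|_\Omega^2-\tfrac29k_t\|u_t-z\|_\Omega^2,\label{drift}\\
\|v_t-z\|_\Omega&\le2k_t\|u_t-z\|_\Omega .\label{var}
\end{align}

\emph{Step 4: the noise.} The event $\{t\le\tau\}$ belongs to $\mathcal F_{t-1}$. On it $\|v_t\|_2\le H$ and $k_t\le H$. So \eqref{mgf} applies to $y=(c'/H)(v_t-z)1\{t\le\tau\}$ for a small constant $c'$. By iterated expectation and Markov's inequality, with probability at least $1-e^{-x}$,
\begin{equation}\label{noise}
\sum_{t\le\tau}(v_t-z)\T\zeta_t\le\frac{Cc'}{H}\sum_{t\le\tau}\|v_t-z\|_2^2+\frac{xH}{c'}
\le\frac29\sum_{t\le\tau}k_t\|u_t-z\|_\Omega^2+\frac{xH}{c'} .
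\end{equation}
The last step uses \eqref{var}, $k_t\le H$, and a small enough choice of $c'$.

\emph{Step 5: the weights stay bounded.} Sum \eqref{rec} up to $\tau$, and write $\sum_{t\le\tau}v_t\T g_t=z\T G+\sum_{t\le\tau}(v_t-z)\T g_t$. By \eqref{G}, \eqref{drift} and \eqref{noise},
\begin{align}
\frac{\Psi_\tau}{\eta}+\eta\sum_{t\le\tau}\Psi_{t-1}+\frac12\sum_{t\le\tau}\|u_t-a\|_\Omega^2
&\le\frac{2}{n\eta}+Cm\eta\|z\|_1+\frac m2\|a-z\|_\Omega^2+\frac{xH}{c'}\notag\\
&\le C_1(m\mathcal E+xH),\label{master}
\end{align}
where $C_1$ does not depend on $H$. Take $H=1+2C_1\eta m\mathcal E$. This is nonrandom, and it is at most $n$ for large $n$ because $\mathcal E\le C$ and $\eta\to0$. For large $n$ we also have $C_1\eta x\le1/2$. Then \eqref{master} gives $\Psi_\tau\le C_1\eta m\mathcal E+H/2<H$, and so $\tau=m$. Moreover $xH\le\ell_n+m\mathcal E\le2m\mathcal E$.

Let $\bar u=m^{-1}\sum_tu_t$, so that $b^\star-b_0=\bar u-a$. By convexity, \eqref{master} gives
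\[
\eta\|\bar u\|_1+\tfrac12\|\bar u-a\|_\Omega^2\le3C_1\mathcal E .
\]
This proves the $\ell_1$ and $\ell_2$ bounds. Finally $m\,\Omega_0(a-\bar u)=G-\sum_{t\le m}\zeta_t$, so the $\ell_\infty$ bound follows from \eqref{ev} and \eqref{G}.
\end{proof}

The next lemma adapts the Stein kernel bound of Ledoux, Nourdin and Peccati (2015) to the sup norm. Let $\mathcal W$ be the $1$-Wasserstein distance with respect to $\|\cdot\|_\infty$.

\begin{lem}\label{Lem:gauss}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ centered vectors in $\mathbf R^J$, independent of the $\omega_i$, with covariance $\Sigma$ and $\|v\T\xi_i\|_{\psi_1}\le C\|v\|_2$. Suppose $L_J^5\le n$. Let $\mu$ be the law of $U=n^{-1/2}\sum_i(\omega_i-1)\xi_i$ given the $\xi_i$.
\begin{enumerate}
\item[(a)] For every $\nu>0$,
\[
\E\,\mathcal W(\mu,N(0,\Sigma))\le C\nu\sqrt{L_J}+C\{\lambda_{\min}(\Sigma)+\nu^2\}^{-1/2}\sqrt{JL_J/n}.
\]
\item[(b)] If $\min_j\Sigma_{jj}\ge c$, then $\E\sup_A|\mu(A)-N(0,\Sigma)(A)|\le C(L_J^5/n)^{1/4}$, where $A$ ranges over rectangles.
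\end{enumerate}
\end{lem}

\begin{proof}
Write $\E'$ for expectation given the $\xi_i$, and put $\Gamma=n^{-1}\sum_i\omega_i\xi_i\xi_i\T$. The identity $\E[(\omega-1)f(\omega)]=\E[\omega f'(\omega)]$ gives $\E'[Uf(U)]=\E'[\Gamma\nabla f(U)]$ for smooth $f$ with bounded derivatives. So $\E'[\Gamma\mid U]$ is a Stein kernel for $\mu$. By (T1) with $a=1/3$, $\E\|\Gamma-\Sigma\|_{\max}\le C\sqrt{L_J/n}$. Part (b) now follows from (T4) and Jensen's inequality.

For (a), let $\Sigma_\nu=\Sigma+\nu^2I$. Take $G_0\sim N(0,I)$ and $G\sim N(0,\Sigma_\nu)$, independent of each other and of everything else. Put $V_t=\sqrt t\,(U+\nu G_0)+\sqrt{1-t}\,G$. Let $f$ be smooth with bounded derivatives and $\|\nabla f\|_1\le1$. The Stein identity and Gaussian integration by parts give
\[
\frac{d}{dt}\E'f(V_t)=\frac12\E'\,\mathrm{tr}\{(\Gamma-\Sigma)\nabla^2f(V_t)\}
=\frac{\E'[\nabla f(V_t)\T(\Gamma-\Sigma)\Sigma_\nu^{-1}G]}{2\sqrt{1-t}} .
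\]
Integrating, $|\E'f(U+\nu G_0)-\E'f(G)|\le\E'\|(\Gamma-\Sigma)\Sigma_\nu^{-1}G\|_\infty$. By mollification and Kantorovich duality, the right side bounds the $\mathcal W$ distance between the two laws. Given $y=\Sigma_\nu^{-1}G$, the vector $(\Gamma-\Sigma)y$ is an average of i.i.d.\ centered vectors whose coordinates have $\psi_{1/3}$ norm at most $C\|y\|_2$. By (T1) its expected sup norm is at most $C\|y\|_2\sqrt{L_J/n}$. Also $\E\|y\|_2^2=\mathrm{tr}\,\Sigma_\nu^{-1}\le J/\{\lambda_{\min}(\Sigma)+\nu^2\}$. Removing the added noise from both laws costs $2\nu\,\E\|G_0\|_\infty\le C\nu\sqrt{L_J}$.
\end{proof}

\subsection{Technical Tools}
We use the following published results. In (T2)--(T4), $G\sim N(0,\Sigma)$ takes values in $\mathbf R^J$ and $c\le\Sigma_{jj}\le C$.
\begin{enumerate}
\item[(T1)] If $\zeta_1,\dots,\zeta_n\in\mathbf R^d$ are independent and centered, with $\|\zeta_{ij}\|_{\psi_a}\le B$ and $a\le1$, then
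\[
\E\Big\|\sum_i\zeta_i\Big\|_\infty\le C_aB\big\{\sqrt{n\log(ed)}+\log^{1/a}(ed)\big\}.
\]
This follows from Kuchibhotla and Chakrabortty (2022, Theorem 3.1) and a union bound.
\item[(T2)] Moving each face of a rectangle by at most $t$ changes its probability under $G$ by at most $Ct\sqrt{L_J}$. This is Nazarov's inequality; see Chernozhukov, Chetverikov and Kato (2017).
\item[(T3)] If $\xi_i$ are i.i.d.\ and centered, with covariance $\Sigma$ and $\|\xi_{ij}\|_{\psi_1}\le C$, and if $\log^5(nJ)=o(n)$, then $P(n^{-1/2}\sum_i\xi_i\in A)-P(G\in A)\to0$ uniformly over rectangles (Koike, 2021; Chernozhukov et al., 2022).
\item[(T4)] If a centered vector $U$ has a Stein kernel $\Gamma(U)$, then $|P(U\in A)-P(G\in A)|\le CL_J(\E\|\Gamma(U)-\Sigma\|_{\max})^{1/2}$ for all rectangles (Chernozhukov et al., 2022).
\item[(T5)] Let $\mathbf A$ have $N$ independent isotropic rows with $\psi_2$ norm at most $C$, and let $\mathcal T$ be a bounded symmetric set with Gaussian width $w(\mathcal T)$ and radius $\mathrm{rad}(\mathcal T)$. With probability at least $1-2e^{-t^2}$,
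\[
\sup_{v\in\mathcal T}\big|\|\mathbf Av\|_2-\sqrt N\|v\|_2\big|\le C\{w(\mathcal T)+t\,\mathrm{rad}(\mathcal T)\}
\]
(Liaw et al., 2017). Taking $\mathbf A=\bX\Omega_0^{-1/2}$, $\mathcal T=\{\Omega_0^{1/2}v:\|v\|_1\le1\}$ and $t^2=\ell_n$ gives \eqref{dev}.
\end{enumerate}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Alquier, P. and J. Ridgway (2020). Concentration of tempered posteriors and of their variational approximations. \emph{Ann. Statist.} 48.

Bellec, P. C. and C.-H. Zhang (2022). De-biasing the lasso with degrees-of-freedom adjustment. \emph{Bernoulli} 28.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6.

Bradic, J., V. Chernozhukov, W. K. Newey and Y. Zhu (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Bradic, J., J. Fan and Y. Zhu (2022). Testability of high-dimensional linear models with nonsparse structures. \emph{Ann. Statist.} 50.

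Bradic, J., S. Wager and Y. Zhu (2019). Sparsity double robust inference of average treatment effects. arXiv:1905.00744.

Breunig, C., R. Liu and Z. Yu (2025). Double robust Bayesian inference on average treatment effects. \emph{Econometrica} 93.

B\"uhlmann, P. and S. van de Geer (2015). High-dimensional inference in misspecified linear models. \emph{Electron. J. Stat.} 9.

Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.

Castillo, I., A. L'Huillier, K. Ray and L. Travis (2024). A variational Bayes approach to debiased inference for low-dimensional parameters in high-dimensional linear regression. arXiv:2406.12659.

Castillo, I., J. Schmidt-Hieber and A. van der Vaart (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43.

Cesa-Bianchi, N., Y. Mansour and G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. \emph{Mach. Learn.} 66.

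Chen, Q., Z. Fang and R. Liu (2025). Debiased inference via posterior corrections for high-dimensional regression. arXiv:2512.09257.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21.

Chernozhukov, V., D. Chetverikov and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45.

Chernozhukov, V., D. Chetverikov, K. Kato and Y. Koike (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Statist.} 50.

Gupta, V., C. Jung, G. Noarov, M. Pai and A. Roth (2022). Online multivalid learning: means, moments, and prediction intervals. \emph{ITCS}.

H\'ebert-Johnson, U., M. Kim, O. Reingold and G. Rothblum (2018). Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}.

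Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.

Javanmard, A. and A. Montanari (2018). Debiasing the lasso: optimal sample size for Gaussian designs. \emph{Ann. Statist.} 46.

Kivinen, J. and M. Warmuth (1997). Exponentiated gradient versus gradient descent for linear predictors. \emph{Inform. and Comput.} 132.

Koike, Y. (2021). Notes on the dimension dependence in high-dimensional central limit theorems for hyperrectangles. \emph{Jpn. J. Stat. Data Sci.} 4.

Kuchibhotla, A. K. and A. Chakrabortty (2022). Moving beyond sub-Gaussianity in high-dimensional statistics. \emph{Inf. Inference} 11.

Ledoux, M., I. Nourdin and G. Peccati (2015). Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25.

Liaw, C., A. Mehrabian, Y. Plan and R. Vershynin (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}. Springer.

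Meng, X.-L. (1994). Posterior predictive $p$-values. \emph{Ann. Statist.} 22.

Ray, K. and B. Szab\'o (2022). Variational Bayes for high-dimensional linear regression with sparse priors. \emph{J. Amer. Statist. Assoc.} 117.

van de Geer, S., P. B\"uhlmann, Y. Ritov and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42.

van der Laan, L., A. Luedtke and M. Carone (2024). Automatic doubly robust inference for linear functionals via calibrated debiased machine learning. arXiv:2411.02771.

Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

Voltarelli, L. and R. I. Oliveira (2026). Debiasing the Lasso under weaker tail assumptions. arXiv:2608.04800.

Wang, Y. and R. D. Shah (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. \emph{Ann. Statist.} 52.

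Xiong, W., Y. Chen, M. Long and Q. Li (2026). Principled inference in dense high-dimensional linear models via local conditional sparsity. arXiv:2604.11550.

Yang, D. (2019). Posterior asymptotic normality for an individual coordinate in high-dimensional linear regression. \emph{Electron. J. Stat.} 13.

Yiu, A., E. Fong, C. Holmes and J. Rousseau (2025). Semiparametric posterior corrections. \emph{J. R. Stat. Soc. B} 87.

Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76.

Zhang, X. and G. Cheng (2017). Simultaneous inference for high-dimensional linear models. \emph{J. Amer. Statist. Assoc.} 112.

Zhu, Y. and J. Bradic (2018). Significance testing in non-sparse high-dimensional linear models. \emph{Electron. J. Stat.} 12.
\par\endgroup
\end{document}
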